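# The Sample Complexity of Representing Transformations by Sampled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many neighbor pairs are needed to write each of $K$ linear transformations of $\mathbb R^d$ as a weighted sum of the rank-one matrices that the pairs define. For isotropic data of squared norm at most $R$, a theorem of Hashimoto, Duchi and Liang gives operator-norm error $\epsilon$ with probability $1-\delta$ from $O(K^2R^2\epsilon^{-2}\log(Kd/\delta))$ pairs. We show that the worst-case number is, up to constant factors,
$$R\left[\min\Big\{\frac K{\epsilon^2},\frac{\sqrt{Kd}}\epsilon,\frac{d^2}\epsilon\Big\}+\frac{\log(d/\delta)}\epsilon\right].$$
The upper and lower bounds match in all five parameters, with no logarithmic gap. The lower bound holds for arbitrary real weights.

## 1 Introduction

A small transformation moves a point $x$ to a neighbor $\bar x=x+\sum_kt_kA_kx$, where the matrices $A_k$ and the strengths $t_k$ are unknown. Hashimoto, Duchi and Liang [1] learn the $A_k$ by a convex program restricted to the span of $r$ sampled matrices $(\bar x_i-x_i)x_i^\top$. Their main theorem justifies the restriction: for large $r$, this span contains an approximation of every $A_k$. Since $r$ sets the size of the program, one wants to know how small it can be.

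For strengths bounded by a constant, their tail bound requires $r$ of order $K^2R^2\epsilon^{-2}\log(Kd/\delta)$, which they describe informally as $O(K^2d)$. The matrix Bernstein inequality [18], applied directly to their weights, improves this to $KR\epsilon^{-2}\log(Kd/\delta)$. Those weights form a sample average, however, so no concentration inequality can make their error decay faster than $r^{-1/2}$.

Our contribution is to determine the order of $r$ for the best weights. It improves on the Bernstein bound in three ways:

- The logarithm multiplies neither $K$ nor $\epsilon^{-2}$.
- For $\epsilon\le\sqrt{K/d}$, the term $K/\epsilon^2$ drops to $\sqrt{Kd}/\epsilon$.
- Beyond $K=d^3$, further transformations cost nothing.

For example, take $R=d$ and $\epsilon=1/d$, with $K$ and $\delta$ fixed. The two earlier bounds are $d^4\log d$ and $d^3\log d$, and the true order is $d^{5/2}$.

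## 2 Problem statement

Let $d\ge2$, $K\ge1$, $R\ge d$ and $\kappa\in(0,1]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. An *instance* consists of:

- matrices $A_1,\dots,A_K\in\mathbb R^{d\times d}$ with $\|A_k\|\le1$;
- a random point $x$ with $\mathbb Exx^\top=I$ and $|x|^2\le R$ almost surely;
- independent symmetric strengths $t_1,\dots,t_K$, independent of $x$, with $\mathbb Et_k^2=1$ and $P(|t_k|\ge\frac12)\ge\kappa$.

Given i.i.d. copies $(x_i,t_i)$, put $\bar x_i=x_i+\sum_kt_{ik}A_kx_i$. We call $(\bar x_i-x_i)x_i^\top$ an *atom* and study
$$\mathcal E_r=\max_{k\le K}\ \min_{\alpha\in\mathbb R^r}\Big\|A_k-\sum_{i=1}^r\alpha_i(\bar x_i-x_i)x_i^\top\Big\|.$$

After rescaling, this covers the setting of [1, Theorem 1]. That theorem assumes $|t_k|\le b$, which gives $\kappa=3/(4b^2)$. Since its strengths are i.i.d., we read its normalization $t^\top t/r=\sigma^2I$ in expectation.

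## 3 Representing transformations by sampled pairs

### 3.1 Problem setup

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The vector $g$ is standard Gaussian in $\mathbb R^r$, and "rank one" includes the zero matrix. Let $\langle M,Z\rangle=\operatorname{tr}M^\top Z$, and let $\mathcal B$ be the unit ball of the trace norm $\|\cdot\|_*$. By duality,
$$\min_\alpha\Big\|A-\sum_i\alpha_iZ_i\Big\|=\max\{\langle M,A\rangle:\ M\in\mathcal B,\ \langle M,Z_i\rangle=0\text{ for all }i\}.\tag{1}$$
We therefore study matrices that annihilate the sample.

For a list $Z=(Z_1,\dots,Z_r)$ of $d\times d$ matrices, define
$$\sigma(Z)^2=\max\Big\{\Big\|\sum_iZ_iZ_i^\top\Big\|,\Big\|\sum_iZ_i^\top Z_i\Big\|\Big\},\qquad v(Z)^2=\Big\|\sum_i\operatorname{vec}(Z_i)\operatorname{vec}(Z_i)^\top\Big\|.$$
Fix $\theta=10^{-3}$. The *penalized width* of a set $\mathcal M\subseteq\mathcal B$ is
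$$W(Z,\mathcal M)=\mathbb E_g\sup_{M\in\mathcal M}\sum_i\big(g_i\langle M,Z_i\rangle-\theta|\langle M,Z_i\rangle|\big).$$

### 3.2 Representing one transformation

When $K=1$, the atoms are multiples of $A_1x_ix_i^\top$. Symmetrization bounds the error of equal weights by a Gaussian series $\sum_ig_iZ_i$, whose norm can be of order $\sigma(Z)\sqrt{\log d}$. Freedom in the weights corresponds to changing each $g_i$ slightly, and $W$ measures what remains. Our first lemma shows that a small change removes the logarithm.

**Lemma 1.** *Let $Z_1,\dots,Z_r$ have rank one, let $\sigma\ge\sigma(Z)$ be positive, and let $p\ge2$ be an integer. There is a $2$-Lipschitz map $u:\mathbb R^r\to\mathbb R^r$ such that*
$$\Big\|\sum_i(g_i-u_i(g))Z_i\Big\|\le3\sigma\ \text{ a.s.},\qquad\|u_i(g)\|_{L^p}\le\frac{2p\|Z_i\|}\sigma\ \text{ for all }i.$$

The proof is in Section 7. When $\sigma(Z)$ is large, a linear change does better.

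**Lemma 2.** *For any list $Z$ and any $\ell>0$, there is an orthogonal projection $P$ on $\mathbb R^r$ with*
$$\operatorname{tr}P\le d^2,\qquad P_{ii}\le\|Z_i\|_F^2/\ell,\qquad\mathbb E\Big\|\sum_i(g-Pg)_iZ_i\Big\|\le2\sqrt{\ell d}.$$

*Proof.* Let $P$ project onto the eigenvectors of the Gram matrix $(\langle Z_i,Z_j\rangle)$ with eigenvalue above $\ell$. The Gram matrix has rank at most $d^2$ and dominates $\ell P$, which gives the first two claims.

The entries of the remaining series have covariance at most $\ell I$. Adding an independent centered Gaussian matrix makes them i.i.d. $N(0,\ell)$, and by Jensen's inequality this cannot decrease the expected norm. The resulting matrix has expected norm at most $2\sqrt{\ell d}$. ∎

**Lemma 3.** *If $S_1,\dots,S_r$ have rank one and $\|S_i\|\le1$, then*
$$W(S,\mathcal B)\le C\min\big\{\sigma(S)+\log d,\ \sqrt{d\log d}\big\}.$$

*Proof.* Put $p=2+\lceil2\log_2d\rceil$. We have $|\langle M,S_i\rangle|\le1$ on $\mathcal B$, and $(|a|-\theta)_+\le\theta|a/\theta|^p$ for real $a$. Hence, for every map $u$,
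$$W(S,\mathcal B)\le\mathbb E\Big\|\sum_i(g_i-u_i)S_i\Big\|+\theta\sum_i\|u_i/\theta\|_{L^p}^p.$$
If $\|u_i/\theta\|_{L^p}\le\frac12$ for all $i$, the last term is at most $\theta^{-1}d^{-2}\sum_i\|u_i\|_{L^p}^2$.

Lemma 1 with $\sigma=\sigma(S)+4p/\theta$ meets this condition. Since $\sum_i\|S_i\|^2\le d\sigma^2$, it gives $W\le3\sigma+4p^2/(\theta d)$.

So does $u=Pg$ from Lemma 2 with $\ell=4p/\theta^2$, because $\|u_i\|_{L^p}^2\le pP_{ii}$. This choice gives $W\le2\sqrt{\ell d}+p/\theta$. ∎

### 3.3 Representing multiple transformations

With several transformations, the unwanted part of an atom can be $\sqrt K$ times larger than the wanted part. Applying Lemma 3 to whole atoms would multiply its logarithm by $\sqrt K$. The following theorem avoids this loss.

**Theorem 1.** *For $\epsilon\in(0,1]$ and $\delta\in(0,\frac14]$, let*
$$r_*=R\left[\min\Big\{\frac K{\epsilon^2},\frac{\sqrt{Kd}}\epsilon,\frac{d^2}\epsilon\Big\}+\frac{\log(d/\delta)}\epsilon\right].$$

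*(a) If $r\ge Cr_*/\kappa$, then $P(\mathcal E_r>\epsilon)\le\delta$ for every instance.*

*(b) If $\epsilon\le\frac1{10}$ and $1\le r\le cr_*$, there is an instance with uniform $\pm1$ strengths for which $P(\mathcal E_r>\epsilon)>\delta$.*

*Proof outline.* Part (b) is proved in Section 4 and part (a) in Section 6. For (a), we rescale each atom to the form $S_i+\omega_iN_i$. Here $S_i$ comes from $A_k$, the matrix $N_i$ comes from the other transformations, and $\omega_i$ is a random sign.

An annihilator $M$ satisfies $|\langle M,N_i\rangle|=|\langle M,S_i\rangle|$. Together with the Lipschitz property in Lemmas 1 and 2, this reduces the problem to the $S_i$ alone, at cost $\sqrt{K\min\{\kappa r/R,d\}}$ and with no logarithm. Lemma 3 then handles the $S_i$, except in one range where its factor $\sqrt{\log d}$ is too large. There we first orthogonalize against half of the sample. The term $d^2/\epsilon$ comes from counting dimensions.

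## 4 Hard instances

We prove Theorem 1(b) with two instances, one for each summand of $r_*$.

If $I=\int ww^\top d\nu(w)$ for a measure $\nu$ on unit vectors, then $\nu$ has mass $d$. Taking $x=\sqrt Rw$ according to $\nu/R$, and $x=0$ with the remaining probability, gives an admissible law. So it suffices to decompose the identity.

Both instances use the following planar configuration. For orthonormal $e,e'$ and $\tau\in(0,1]$, put
$$f_\pm=\sqrt{1-\tau}\,e\pm e',\qquad M_0=ee^\top-(1-\tau)e'e'^\top.$$
The identity on the plane equals $\tau ee^\top+\frac12(f_+f_+^\top+f_-f_-^\top)$, and
$$f_\pm^\top M_0f_\pm=0,\qquad e^\top M_0e=1,\qquad\operatorname{tr}M_0=\tau,\qquad\|M_0\|_*\le2.$$

### 4.1 Missing a rare direction

Let $A_1=I$ and let the other $A_k$ be zero. Use the configuration with $\tau=3\epsilon$ in $J=\lfloor d/2\rfloor$ orthogonal planes, adding one coordinate vector if $d$ is odd. If the point $\sqrt Re$ of some plane is never drawn, then the matrix $M_0$ of that plane annihilates the sample. By (1), $\mathcal E_r\ge\tau/2>\epsilon$.

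Each such point is missed with probability $q=(1-\tau/R)^r\ge e^{-2\tau r/R}$, and any two are both missed with probability at most $q^2$. By the second moment inequality, some point is missed with probability at least $Jq/(1+Jq)$. This exceeds $\delta$ when $q>4\delta/d$. Since $d/\delta\ge8$, that holds whenever
$$r<\frac{R\log(d/\delta)}{18\epsilon}.\tag{2}$$
This already proves (b) when $d$ is bounded by an absolute constant, so assume that $d$ is large.

### 4.2 Observing a direction only through interference

**The transformations.** Put $m=\lfloor(d-2)/5\rfloor$. Split $\mathbb R^d$ into a plane, a block $Y=\mathbb R^4\otimes\mathbb R^m$, a block $Y'=\mathbb R^m$, and leftover coordinates. Let $b_0,\dots,b_3$ be the standard basis of $\mathbb R^4$. For $j=1,2,3$, let $B_j$ map $b_0\otimes y$ to $b_j\otimes y$ and vanish on $(b_0\otimes\mathbb R^m)^\perp$.

Take $A_1=I$. Let $A_2,\dots,A_K$ consist of $\lfloor(K-1)/3\rfloor$ copies of each $B_j$, padded with zeros. Then
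$$\sum_kt_kA_k=\xi_0I+\sum_{j=1}^3\xi_jB_j,$$
where $\xi_0=\pm1$ and $\xi_1,\xi_2,\xi_3$ are independent sums of signs. Each of these sums has point probabilities at most $C/\sqrt K$. Thus $P(|\xi|^2\le\lambda)\le C(\lambda/K)^{3/2}$ for $\lambda\ge1$, and
$$\mathbb E|\xi|^{-2}=\int_1^\infty P(|\xi|^2\le\lambda)\lambda^{-2}\,d\lambda\le C/K.\tag{3}$$

**The points.** Put
$$\beta=\min\Big\{\frac{m^2}{20r},\frac mR\Big\},\qquad\tau=\min\Big\{1,\frac{\beta R}2\Big\},\qquad\zeta^2=\frac\tau\beta,\qquad\rho^2=\frac{R-\zeta^2}2\in\Big[\frac R4,\frac R2\Big].$$
With probability $\beta$, draw a *rare* point $x=\zeta e+\rho\,b_0\otimes y+\rho z$, where $y\in\mathbb R^m$ and $z\in Y'$ are independent uniform unit vectors. Its squared norm is $R$. Rare points contribute $\tau ee^\top$ to the second moment, plus $\beta\rho^2/m\le\frac12$ times the projection onto $(b_0\otimes\mathbb R^m)\oplus Y'$. Complete the identity with multiples of $f_\pm$ and of the coordinate vectors outside the plane.

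**The annihilator.** Let $M=M_0+M_1$, where $M_1$ is supported on rows in $Y$ and columns in $Y'$. Then $\langle M,A_1\rangle=\tau$, and $M$ annihilates the atom of every point that is not rare. It annihilates a rare atom exactly when
$$\langle M_1,F_i\rangle=-\xi_{i0}\zeta^2/\rho^2,\qquad F_i=(\xi_i\otimes y_i)z_i^\top.\tag{4}$$

With probability at least $0.9$, the number of rare points is at most $10\beta r\le m^2/2$. Condition on such a set of rare indices. Let $\Delta_i$ be the Frobenius distance from $F_i$ to the span of the other $F_j$.

Given $\xi_i$ and the other $F_j$, the ratio $\Delta_i/|\xi_i|$ is $1$-Lipschitz in each of $y_i$ and $z_i$. Its mean square is at least $\frac12$, because the unit vector $\operatorname{vec}(F_i)/|\xi_i|$ has second moment at most $I/m^2$. Concentration on the product of two spheres gives $P(\Delta_i<|\xi_i|/2)\le Ce^{-cm}$. By a union bound, (3) and Markov's inequality, with probability at least $0.8$ the $F_i$ are linearly independent and
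$$\sum_i\Delta_i^{-2}\le C\beta r/K.$$

Let $\mathsf G$ be the Gram matrix of the $F_i$. The solution of (4) of least Frobenius norm has
$$\|M_1\|_F^2=(\zeta/\rho)^4\sum_{i,j}\xi_{i0}\xi_{j0}(\mathsf G^{-1})_{ij}.$$
Multiplying the $z_i$ by independent signs preserves their law and every $\Delta_i$. The average of the double sum over these signs is $\operatorname{tr}\mathsf G^{-1}=\sum_i\Delta_i^{-2}$, by the negative second moment identity [16]. Markov's inequality now shows that, with overall probability at least $0.6$,
$$\|M_1\|_*\le\sqrt m\,\|M_1\|_F\le\frac{C\tau}{\beta R}\sqrt{\frac{m\beta r}K}.$$
On this event, (1) gives
$$\mathcal E_r\ge\frac\tau{2+\|M_1\|_*}\ge\min\Big\{\frac\tau4,\ cR\sqrt{\frac{K\beta}{mr}}\Big\}\ge\min\Big\{\frac14,\ \frac{cd^2R}r,\ \frac{c\sqrt{Kd}\,R}r,\ c\sqrt{\frac{KR}r}\Big\}.$$
This exceeds $\epsilon$ when $r$ is at most a small constant times $R\min\{K/\epsilon^2,\sqrt{Kd}/\epsilon,d^2/\epsilon\}$. Together with (2), this proves Theorem 1(b). ∎

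## 5 Related Work and Discussion

The model and the question come from Hashimoto, Duchi and Liang [1]. Sample averages of rank-one matrices are controlled by the inequalities of Rudelson [15] and Tropp [18]. Bandeira, Boedihardjo and van Handel [5] and Brailovskaya and van Handel [8] remove the logarithm when the covariance parameter $v$ is small compared with $\sigma$, a condition that general instances need not satisfy.

Batson, Spielman and Srivastava [7] avoid the logarithm by selecting the vectors as well as their weights. Here the vectors are sampled, and Section 4.1 shows that an additive logarithm must remain.

It is known in quadrature that optimized weights on random nodes can beat the rate $r^{-1/2}$ [4]. Hayakawa [10] obtains a rate of dimension over sample size even for convex combinations. The upper bound in our $d^2/\epsilon$ regime is an elementary result of this kind. The new parts are the other two regimes, the additive logarithm, and the matching lower bound.

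Lemma 1 builds on the solution of the Matrix Spencer conjecture by Akbas and Sra [2]; see also [3] for rank-one signings. The determinantal tilt and the bound on its averaged resolvent are their ideas. They rest on a matrix-weighted Poincaré inequality of the type proved by Cordero-Erausquin [9]. We reprove the version we need, extend it to higher moments, and turn it into a coordinatewise coupling with the heat-flow map of Kim and Milman [11]. The penalized width is a variant of offset complexity [13], and Lemma 4 is a standard localization argument [6].

Like the theorem it improves, Theorem 1 asserts that good weights exist. The weights in [1] use the unobserved strengths, while ours use the target $A_k$. Neither result shows that the trace-norm program finds them. We also do not claim that the dependence on $\kappa$ is optimal. For fixed $\kappa$, the theorem determines how many random pairs any method confined to their span needs in the worst case.

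## 6 Proof of Theorem 1(a)

### 6.1 Tools

Besides symmetrization and the contraction principle, we use four known facts.

**(F1) Matrix Chernoff bounds.** Let $0\preceq Q_i\preceq BI$ be adapted $D\times D$ matrices, with conditional means $\bar Q_i$ given the past. For $\lambda>0$, each of
$$\sum_iQ_i\preceq2\sum_i\bar Q_i+B\lambda I,\qquad\sum_i\bar Q_i\preceq2\sum_iQ_i+2B\lambda I$$
fails with probability at most $De^{-\lambda}$. This follows from the supermartingale $\operatorname{tr}\exp\sum_i(Y_i-\log\mathbb E_{i-1}e^{Y_i})$ of [17], with $Y_i=\pm Q_i/B$, because $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. For independent $Q_i$, integration gives
$$\mathbb E\Big\|\sum_iQ_i\Big\|\le2\Big\|\sum_i\bar Q_i\Big\|+B(1+\log D).$$

**(F2) Intrinsic freeness** [5, Corollary 2.2 and Lemma 2.5]. For every list $Z$,
$$\mathbb E\Big\|\sum_ig_iZ_i\Big\|\le C\big(\sigma(Z)+v(Z)\log^{3/2}d\big).$$

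**(F3) The Maurey–Pisier inequality** [14]. Let $F:\mathbb R^r\to\mathbb R^r$ be $\lambda$-Lipschitz, let $\Phi$ be convex, and let $g'$ be an independent copy of $g$. Then
$$\mathbb E\Phi\big(F(g)-\mathbb EF(g)\big)\le\mathbb E\Phi\big(\tfrac\pi2DF(g)g'\big)\le\mathbb E\Phi\big(\tfrac\pi2\lambda g\big).$$
The second step is the covariance comparison used in Lemma 2.

**(F4) The Klein–Rio inequality** [12, Theorem 1.1]. Let $\Psi=\sup_f\sum_if_i(Z_i)$ over a separable class, where the $Z_i$ are independent and each $f_i(Z_i)\in[-1,1]$ is centered. If every sum has variance at most $V$, then
$$P(\Psi\ge\mathbb E\Psi+\lambda)\le\exp\Big(-\frac{\lambda^2}{2V+4\mathbb E\Psi+3\lambda}\Big).$$

**Lemma 4.** *Let $\mathcal M$ be compact and star-shaped about $0$. Let $Z_i$ be independent random matrices with $h_i(M):=|\langle M,Z_i\rangle|\le2$ on $\mathcal M$. For $s>0$, put*
$$H(M)=\sum_i\mathbb Eh_i(M),\qquad\mathcal M_s=\{M\in\mathcal M:H(M)\le s\},\qquad\Gamma=\mathbb E\sup_{\mathcal M_s}\sum_ig_i\langle M,Z_i\rangle.$$
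*Then $\mathbb E\sup_{\mathcal M_s}\sum_ih_i\le s+3\Gamma$. If $\Gamma\le s/12$, then with probability at least $1-e^{-s/120}$,*
$$H(M)\le\max\Big\{s,\ 2\sum_ih_i(M)\Big\}\quad\text{for all }M\in\mathcal M.$$

*Proof.* Symmetrization, contraction and the comparison of signs with Gaussians give, for either choice of sign,
$$\mathbb E\sup_{\mathcal M_s}\pm\Big(H-\sum_ih_i\Big)\le2\sqrt{\pi/2}\,\Gamma\le3\Gamma.$$
This proves the first claim.

For the second, apply (F4) to $(\mathbb Eh_i-h_i)/2$ with $V=s/2$ and $\lambda=s/8$. With the stated probability, $H-\sum_ih_i\le s/2$ on $\mathcal M_s$. If $H(M)>s$, apply this to $sM/H(M)$. ∎

### 6.2 The first two regimes

Fix $k$ and use $2r$ samples, split into a pilot half and a main half. Put $n=\kappa r/R$. We show that if $2\log d\le L\le n$, then with probability at least $1-Ce^{-L}$ the distance from $A_k$ to the span of the atoms is at most
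$$C\Delta/n,\qquad\text{where }\Delta=\sqrt{K\min\{n,d\}}+L.\tag{5}$$
This bound decreases with $n$, so we may assume that $\kappa=P(|t_k|\ge\frac12)$.

**Splitting the atoms.** Define
$$z=x/\sqrt R,\qquad y=\sum_{l\ne k}t_lA_lz,\qquad\chi=\mathbf 1\{|t_k|\ge\tfrac12,\ |y|^2\le2K|z|^2\}.$$
Since $\mathbb E[|y|^2\mid z]\le K|z|^2$, we have $\kappa/2\le\mathbb E[\chi\mid z]\le\kappa$. Write $t_k=\omega|t_k|$, where the uniform sign $\omega$ is independent of $(z,y,|t_k|)$. Set
$$S=\chi A_kzz^\top,\qquad N=\chi|t_k|^{-1}yz^\top,\qquad Z=S+\omega N,$$
with $N=0$ when $\chi=0$. Then $Z$ is a scalar multiple of the atom. All three matrices have rank one, and
$$\|S\|\le1,\qquad\|N\|^2\le8K,\qquad\|Z\|\le4\sqrt K.$$

We have $\mathbb Ezz^\top=I/R$ and $\mathbb Eyy^\top\preceq KI/R$. Therefore $r\mathbb ESS^\top$ and $r\mathbb ES^\top S$ are at most $nI$, while $r\mathbb ENN^\top$ and $r\mathbb EN^\top N$ are at most $8KnI$.

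From now on $S,N,Z$ denote the lists from the main half. Applying (F1) with $\lambda=2L$ gives $\mathbb E\sigma(S)\le C\sqrt n$ and, with probability at least $1-4e^{-L}$,
$$\sigma(S)\le C\sqrt n,\qquad\sigma(N)\le C\sqrt{Kn}.\tag{6}$$
Also, for every fixed $M$,
$$H(M):=\sum_i\mathbb E|\langle M,S_i\rangle|\ge\frac{r\kappa}2\,\mathbb E|\langle M,A_kzz^\top\rangle|\ge\frac n2|\langle M,A_k\rangle|.\tag{7}$$

**Bounding the width.** Let $Z_1^0,\dots,Z_r^0$ be the pilot copies of $Z$, and let $\mathcal M$ consist of all $M\in\mathcal B$ that annihilate them. Put $W=W(S,\mathcal M)$. We claim that, outside a pilot event of probability at most $3e^{-L}$ and conditionally on the pilot,
$$\mathbb EW\le C\Delta,\qquad P(W>C\Delta)\le Ce^{-L}.\tag{8}$$

**Case 1: $n\le d$.** This follows from the first bound in Lemma 3 and the bounds on $\sigma(S)$.

**Case 2: $L\ge\sqrt{d\log d}$.** This follows from the second bound in Lemma 3.

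**Case 3: $n>d$ and $L<\sqrt{d\log d}$.** Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{d\times d}$ onto $\{Z_1^0,\dots,Z_{i-1}^0\}^\perp$. The Gram–Schmidt residuals $Y_i=\Pi_iZ_i^0$ are mutually orthogonal with $\|Y_i\|_F^2\le16K$, so $v(Y)^2\le16K$. For a unit vector $w$,
$$\sum_i|Y_i^\top w|^2=\sum_{j=1}^d\sum_i\langle Y_i,we_j^\top\rangle^2\le16Kd.$$
The same holds for $Y_iw$. Hence $\sigma(Y)^2\le16Kd$.

Put $\tilde S_i=\Pi_iS_i$. For a matrix $F$, let $q(F)$ be any one of $FF^\top$, $F^\top F$ and $\operatorname{vec}(F)\operatorname{vec}(F)^\top$. Averaging over the sign cancels the cross terms, so
$$\mathbb E[q(Y_i)\mid Z_1^0,\dots,Z_{i-1}^0]=\mathbb E[q(\Pi_iS_i)+q(\Pi_iN_i)\mid\text{pilot}]\succeq\mathbb E[q(\tilde S_i)\mid\text{pilot}].$$
Apply the second bound of (F1) to $q(Y_i)$, with $B=16K$ and $\lambda=2L$. Outside a pilot event of probability $3e^{-L}$, the norm of $\sum_i\mathbb E[q(\tilde S_i)\mid\text{pilot}]$ is at most $CKd$ for the first two choices of $q$, and at most $CKL$ for the third.

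Given such a pilot, the $\tilde S_i$ are independent and have Frobenius norm at most $1$. By (F1), $\sigma(\tilde S)^2\le CKd$ and $v(\tilde S)^2\le CKL$, both in mean and with probability at least $1-3e^{-L}$. On $\mathcal M$ we have $\langle M,S_i\rangle=\langle M,\tilde S_i\rangle$, so (F2) gives
$$W\le C\big(\sigma(\tilde S)+v(\tilde S)\log^{3/2}d\big).$$
Since $L\log^3d\le Cd$ in this case, (8) follows.

Now fix a pilot satisfying (8), and let $s=C_0\Delta$ for a sufficiently large absolute constant $C_0$. Write $a_i=\langle M,S_i\rangle$.

**From the sample to the population.** Apply Lemma 4 to the $S_i$ and $\mathcal M$. Its first claim and the definition of $W$ give $\Gamma\le\mathbb EW+\theta(s+3\Gamma)$, so $\Gamma\le s/12$. Thus, with probability at least $1-e^{-L}$,
$$H(M)\le\max\Big\{s,\ 2\sum_i|a_i|\Big\}\quad\text{for all }M\in\mathcal M.\tag{9}$$

**Removing the other transformations.** Condition on the lists $S$ and $N$, and assume that (6) holds and $W\le C\Delta$. Only the signs $\omega_i$ remain random. The set
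$$\mathcal M'=\{M\in\mathcal M:\ |\langle M,N_i\rangle|=|\langle M,S_i\rangle|\text{ for all }i\}$$
is compact, star-shaped, and does not depend on the signs. It contains every $M\in\mathcal M$ that annihilates all the $Z_i$.

On $\mathcal M'$, the variable $|\langle M,Z_i\rangle|$ equals $0$ for one sign and $2|a_i|\le2$ for the other. Lemma 4 therefore applies to the $Z_i$, with $\mathcal M'_s=\{M\in\mathcal M':\sum_i|a_i|\le s\}$. We bound the corresponding quantity $\Gamma'$.

Fix the signs. By (6), $\sigma(Z)\le\sigma(S)+\sigma(N)\le C\sqrt{Kn}$. If $n\le d$, use Lemma 1 with $p=2$ and $\sigma=\sigma(Z)+16\sqrt K/\theta$. If $n>d$, use Lemma 2 with $\ell=16K/\theta^2$. Either way we obtain a $2$-Lipschitz map $u$ with
$$\mathbb E_g|u_i|\le\theta,\qquad\mathbb E_g\Big\|\sum_i(g_i-u_i)Z_i\Big\|\le C\Delta.$$
Consequently
$$\mathbb E_g\sup_{\mathcal M'_s}\sum_ig_i\langle M,Z_i\rangle\le C\Delta+2\,\mathbb E_g\sup_{\mathcal M'_s}\sum_i|u_i||a_i|.$$
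The map $g\mapsto(|u_i(g)|)_i$ is also $2$-Lipschitz. By (F3) and then Gaussian contraction,
$$\begin{aligned}\mathbb E_g\sup_{\mathcal M'_s}\sum_i|u_i||a_i|&\le\theta s+\pi\,\mathbb E_g\sup_{\mathcal M'_s}\sum_ig_i|a_i|\\&\le\theta s+\pi\,\mathbb E_g\sup_{\mathcal M'_s}\sum_ig_ia_i\le\theta s+\pi(W+\theta s).\end{aligned}$$
Averaging over the signs gives $\Gamma'\le C\Delta+9\theta s\le s/12$. By Lemma 4, with probability at least $1-e^{-L}$, every $M\in\mathcal M$ that annihilates all the $Z_i$ satisfies
$$\sum_i|a_i|\le s.\tag{10}$$

**Bounding the overall error.** If $M\in\mathcal B$ annihilates all $2r$ atoms, then (7), (9) and (10) give $|\langle M,A_k\rangle|\le4s/n$. By (1), this proves (5).

Suppose that the minimum in $r_*$ is one of its first two terms. Take $L=\log(CKd^2/\delta)$ and a union bound over $k$. Since $\log K\le\sqrt K$, we have $L/\epsilon\le Cr_*/R$. When $n$ is at least a large constant times $r_*/R$, we get $L\le n$ and
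$$\mathcal E_{2r}\le C\Big(\min\Big\{\sqrt{\frac Kn},\frac{\sqrt{Kd}}n\Big\}+\frac Ln\Big)\le\epsilon$$
with probability at least $1-\delta$. An extra sample cannot increase the error, so odd sample sizes are covered too.

### 6.3 The third regime

Let $\beta_j$ be the conditional probability that a fresh atom lies outside the span of the first $j$ atoms. This sequence is nonincreasing. Put $\beta=\kappa\epsilon/(2R)$.

While $\beta_j>\beta$, the next atom raises the dimension of the span with probability greater than $\beta$. The dimension can rise at most $d^2$ times. Hence, if $r\beta\ge2d^2+8\log(1/\delta)$,
$$P(\beta_r>\beta)\le P\big(\mathrm{Bin}(r,\beta)\le d^2\big)\le e^{-r\beta/8}\le\delta.$$

Suppose that $\beta_r\le\beta$, and let $M\in\mathcal B$ annihilate the sample. Fix any $k$ and put $a(x)=\langle M,A_kxx^\top\rangle$. If $t_ka(x)\ne0$ for a fresh pair $(x,t)$, then $M$ annihilates its atom for at most one of the two signs of $t_k$. Therefore $\frac\kappa2P(a(x)\ne0)\le\beta$. Since $|a(x)|\le R$,
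$$|\langle M,A_k\rangle|=|\mathbb Ea(x)|\le2R\beta/\kappa=\epsilon.$$
By (1), $\mathcal E_r\le\epsilon$. This completes the proof of Theorem 1(a). ∎

## 7 Proof of Lemma 1

Define
$$D_i=\frac1{3\sigma}\begin{pmatrix}0&Z_i\\Z_i^\top&0\end{pmatrix},\qquad X(\eta)=\sum_i\eta_iD_i,\qquad\Omega=\{\eta:\|X(\eta)\|<1\},$$
and put $G=(I-X)^{-1}$ on $\Omega$. Then $\sum_iD_i^2\preceq I/9$. Conjugation by $J=\operatorname{diag}(I,-I)$ sends $X$ to $-X$. Hence $\det(I-X)$ is even in $\eta$ and vanishes on $\partial\Omega$.

Let $\psi$ be any smooth, positive, even, log-concave function on $\Omega$, and put
$$U=\tfrac12|\eta|^2-\log\det(I-X)-\log\psi.$$
The first two steps, which follow [2], show that
$$\mathbb EG\preceq2I\quad\text{under the probability density proportional to }e^{-U}\text{ on }\Omega.\tag{11}$$

**A weighted Poincaré inequality.** Let $\Omega'$ be a smooth, bounded, symmetric, convex domain with closure in $\Omega$, and put $\mathcal K=e^{-U}G$. We claim that every smooth $F:\overline{\Omega'}\to\mathbb R^{2d}$ satisfies
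$$\min_{w\in\mathbb R^{2d}}\int_{\Omega'}(F-w)^\top\mathcal K(F-w)\le\sum_i\int_{\Omega'}\partial_iF^\top\mathcal K\,\partial_iF.\tag{12}$$
It suffices to show that the first nonzero Neumann eigenvalue $\lambda$ is at least $1$. By elliptic regularity, an eigenfunction $F$ is smooth up to the boundary and satisfies
$$-\Delta F-\sum_i\Theta_i\partial_iF=\lambda F,\qquad\partial_\nu F=0,\qquad\Theta_i=\mathcal K^{-1}\partial_i\mathcal K=D_iG-(\partial_iU)I.$$
Differentiate in $\eta_j$, pair with $\mathcal K\partial_jF$, sum over $j$, and integrate by parts:
$$\begin{aligned}\lambda\sum_j\int\partial_jF^\top\mathcal K\partial_jF={}&\sum_{i,j}\int\partial_{ij}F^\top\mathcal K\partial_{ij}F+\int_{\partial\Omega'}\sum_{a,b}\mathcal K_{ab}\,\mathrm{II}(\nabla F_a,\nabla F_b)\\&-\sum_{i,j}\int\partial_jF^\top\mathcal K(\partial_j\Theta_i)\partial_iF.\end{aligned}$$
Here $\mathrm{II}\succeq0$ is the second fundamental form of $\partial\Omega'$. The boundary term takes this form because tangential differentiation of $\partial_\nu F_b=0$ gives $\nabla^2F_b(\nu,\nabla F_a)=-\mathrm{II}(\nabla F_a,\nabla F_b)$. The first two terms on the right are nonnegative.

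For the third term, put $B_i=G^{1/2}D_iG^{1/2}$, $w_i=G^{1/2}\partial_iF$ and $T_{abc}=\sum_i(B_i)_{ab}(w_i)_c$. We have $\nabla^2U\succeq I+(\operatorname{tr}B_iB_j)_{ij}$. The integrand, including its minus sign, is therefore $e^{-U}$ times
$$\sum_{i,j}\big(\partial_{ij}U\,w_j^\top w_i-w_j^\top B_iB_jw_i\big)\ge\sum_i|w_i|^2+\sum_{a,b,c}\big(T_{abc}^2-T_{abc}T_{bca}\big)\ge\sum_i|w_i|^2,$$
by Cauchy–Schwarz. Thus $\lambda\ge1$, which proves (12).

**The averaged resolvent.** Normalize $e^{-U}$ to a probability density on $\Omega'$, and put $\bar G=\mathbb EG$. By symmetry, $\mathbb EX=0$. Apply (12) to $F=(I-X)w$, where $w$ is a unit top eigenvector of $\bar G$. Since $\mathbb EF^\top GF=1$ and $\mathbb EGF=w$, we obtain
$$1-\frac1{\|\bar G\|}\le\sum_iw^\top D_i\bar GD_iw\le\frac{\|\bar G\|}9.$$
This rules out $\|\bar G\|=2$.

The same argument applies to each domain $s\Omega'$ with $0<s\le1$. The corresponding value of $\|\bar G\|$ is continuous in $s$ and tends to $1$ as $s\to0$. Hence $\|\bar G\|<2$ at $s=1$. Exhausting $\Omega$ by sublevel sets of $|\eta|^2-\log\det(I-X)$ proves (11).

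**Higher moments.** Let $\gamma$ be the standard Gaussian measure. Let $\mu=f\gamma$ be the probability measure with $f\propto\det(I-X)^p\mathbf 1_\Omega$. The function $f$ is bounded, Lipschitz, even and log-concave.

Take a unit vector $w$ with $Jw=\pm w$, and put $\phi=w^\top Gw$, an even function. By Cramer's rule, $\phi\det(I-X)$ is the determinant of the compression of $I-X$ to $w^\perp$, so it is log-concave. For $0\le j<p$ we may therefore apply (11) with
$$\psi=\det(I-X)^{p-1-j}\big(\phi\det(I-X)\big)^j.$$
This gives $\mathbb E_\mu\phi^{j+1}\le2\mathbb E_\mu\phi^j$, and hence $\|\phi\|_{L^p(\mu)}\le2$.

Since $Z_i$ has rank one, $D_i=\frac{\|Z_i\|}{3\sigma}(ww'^\top+w'w^\top)$ for unit vectors with $Jw=w$ and $Jw'=-w'$. Also $\partial_i\log f=-p\operatorname{tr}(GD_i)$ and $2|w^\top Gw'|\le w^\top Gw+w'^\top Gw'$. It follows that
$$\|\partial_i\log f\|_{L^p(\mu)}\le\frac{4p\|Z_i\|}{3\sigma}.\tag{13}$$

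**The coupling.** Let $P_t$ be the Ornstein–Uhlenbeck semigroup. For $t>0$, put
$$f_t=P_tf,\qquad\mu_t=f_t\gamma,\qquad b_t=-\nabla\log f_t.$$
Prékopa's theorem and Mehler's formula give $0\preceq Db_t\preceq(e^{2t}-1)^{-1}I$. Moreover $\partial_t\mu_t+\operatorname{div}(\mu_tb_t)=0$. So between any two positive times the flow of $b_t$ is well defined and transports the measures $\mu_t$. It fixes $0$ because $f_t$ is even, and it does not decrease distances because $Db_t\succeq0$.

We have $\partial_if_t=e^{-t}P_t\partial_if$. Hölder's inequality gives $|P_t\partial_if|^p\le f_t^{p-1}P_t(f|\partial_i\log f|^p)$. Since $P_t$ preserves $\gamma$,
$$\|b_{t,i}\|_{L^p(\mu_t)}\le e^{-t}\|\partial_i\log f\|_{L^p(\mu)}.$$

Let $T^{(j)}$ be the backward flow from time $j$ to time $1/j$. It is $1$-Lipschitz, fixes $0$, and sends $\mu_j$ to $\mu_{1/j}$. Integrating along the flow and using Minkowski's inequality gives
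$$\|(T^{(j)}-\mathrm{id})_i\|_{L^p(\mu_j)}\le\|\partial_i\log f\|_{L^p(\mu)}.$$

By Arzelà–Ascoli, a subsequence converges locally uniformly to a $1$-Lipschitz map $T$. Since $f_j\to1$ and $f_{1/j}\to f$ pointwise and boundedly, $T$ sends $\gamma$ to $\mu$. By Fatou's lemma, the last bound holds for $T$ in $L^p(\gamma)$.

Finally, put $u=\mathrm{id}-T$. This map is $2$-Lipschitz, and (13) gives the required bound on $\|u_i(g)\|_{L^p}$. Almost surely $g-u(g)\in\Omega$, which means that $\|\sum_i(g_i-u_i(g))Z_i\|<3\sigma$. ∎
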